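# An Optimal Interleaved Algorithm for Variational Inclusions

Claude

*Autonomous unpublished manuscript*

We consider the inclusions $0\in (T-A)(u)+\partial\varphi(g(u))$ in a separable infinite-dimensional Hilbert space, where $I-g$ and $I-\alpha(T-A)$ have Lipschitz constants $\sqrt a$ and $\sqrt b$, with $a,b>0$ and $a+b<1$. The least worst-case mean square error attainable with $m$ evaluations of $g$ and $n$ of $T-A$ is determined exactly, over all adaptive and randomized methods. The asymptotically best ratio $n/m$ is a devil's staircase as a function of the relative price of the evaluations. For uncountably many prices, no periodic order of evaluation attains the optimal linear rate.

## 1. INTRODUCTION AND PRELIMINARIES

Hassouni and Moudafi [12] introduced a class of variational inclusions and a perturbed proximal algorithm for solving them. Their problem contains two unrelated nonlinear mappings, and each step of their algorithm evaluates both. Here we ask in what order, and in what proportion, the two ought to be evaluated.

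To state the question precisely, let $H$ be a real Hilbert space, let $T,A,g:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The problem is:

Find $u\in H$ such that
$$0\in T(u)-A(u)+\partial\varphi(g(u)).\tag{1.1}$$

Fix $\alpha>0$ and put
$$X=I-g,\qquad Y=I-\alpha(T-A),\qquad J=J_\alpha^\varphi=(I+\alpha\partial\varphi)^{-1}.$$
By [12, Lemma 2.1], the solutions of (1.1) are the fixed points of
$$F(u)=Xu+J(Yu-Xu),\tag{1.2}$$
and the unperturbed algorithm of [12] is $u_{k+1}=F(u_k)$.

Throughout, $a,b>0$ and $c:=1-a-b>0$. We denote by $\mathcal P(a,b)$ the class of problems (1.1) for which
$$\|Xu-Xv\|^2\le a\|u-v\|^2,\qquad \|Yu-Yv\|^2\le b\|u-v\|^2\qquad(u,v\in H).\tag{1.3}$$
The hypotheses of [12, Theorem 2.1] give (1.3) with, in the notation of that paper,
$$a=1-2\delta+\sigma^2,\qquad \sqrt b=\sqrt{1-2\beta\alpha+\alpha^2\gamma^2}+\alpha\mu .$$
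The proof given there requires $2\sqrt a+\sqrt b<1$, which implies $a+b<1$.

When $\varphi$ is the indicator function of a closed convex set $K$, problem (1.1) is the variational inequality of Siddiqi and Ansari [20]. Equivalently, it is the quasivariational inequality for $T-A$ with the moving set $K+Xu$. Evaluating $g$ then means recomputing the constraint, and this may cost much more, or much less, than evaluating $T-A$.

Adly [1] extended the scheme of [12] to maximal monotone operators. For quasivariational inequalities, Nesterov and Scrimali [18] obtained faster methods by freezing the constraint during an inner iteration, and Wachsmuth [21] found sharp smallness conditions for unique solvability in the moving set case.

Exactly optimal methods are known for some problems with one unknown mapping; see Park and Ryu [19] for fixed points and Drori and Taylor [8] for minimization. With two unknown mappings, sliding methods such as Lan's [13] attain the best order of magnitude for each count. The closest exact result we know is that of Han, Guan, Lv, Bai and Yuan [11, Theorem 3.5]. It concerns deterministic methods with separate budgets of projections onto two affine subspaces, and there only the longest affordable alternating sequence matters. For (1.1) the answer is of a different kind.

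In Section 2 we modify (1.2) so that each step refreshes only one of $X$ and $Y$. In Section 3 we prove the main result. Given $m$ evaluations of $g$ and $n$ of $T-A$, one should evaluate $g$ at the "times" $0,\frac1m,\dots,\frac{m-1}m$ and $T-A$ at the times $0,\frac1n,\dots,\frac{n-1}n$. If $H$ is separable and infinite-dimensional, no method has a smaller worst-case mean square error on $\mathcal P(a,b)$, even if it is adaptive, randomized, and knows $\varphi$ completely. In Section 4 we put prices on the evaluations and obtain the staircase and the failure of periodic orders. All optimality statements refer to the class (1.3), not to subclasses defined by further monotonicity constants.

Evenly spaced (Sturmian) words are known to be optimal in routing [2], in scalar filtering [6], and in maximizing certain matrix products [5, 10, 17]. We borrow three ideas from elsewhere. The reversal argument in Lemma 3.2 comes from the theory of extremal continuants, as developed by Ramharter and by De Luca, Edson and Zamboni (see [7]). Random rotations, used in Lemma 3.3, are a standard tool against randomized methods [22]. Lemma 4.2 is modeled on results of McShane and Rivin [15] and of Morris and Sidorov [17].

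## 2. INTERLEAVED PERTURBED ALGORITHM

We first separate the two arguments of (1.2). Put $\Phi(p,q)=p+J(q-p)$, so that $F(u)=\Phi(Xu,Yu)$.

**LEMMA 2.1.** *For all $p,q,p',q'\in H$,*
$$\|\Phi(p,q)-\Phi(p',q')\|^2\le\|p-p'\|^2+\|q-q'\|^2.$$
*In particular, each problem in $\mathcal P(a,b)$ has a unique solution $u^*$.*

*Proof.* We have $2\Phi(p,q)=p+q+(2J-I)(q-p)$, and $2J-I$ is nonexpansive [16]. With $\bar p=p-p'$ and $\bar q=q-q'$, the parallelogram law gives
$$\|\Phi(p,q)-\Phi(p',q')\|\le\tfrac12\|\bar p+\bar q\|+\tfrac12\|\bar q-\bar p\|\le(\|\bar p\|^2+\|\bar q\|^2)^{1/2}.$$
Hence $F$ is a contraction with constant $\sqrt{a+b}$. ∎

An order of evaluation is a word in the letters $x$ (for $g$) and $y$ (for $T-A$). A finite word has *type* $(m,n)$ if it contains $m$ letters $x$ and $n$ letters $y$. The reversal of $w$ is written $\tilde w$.

**ALGORITHM 2.1.** Given $u_0\in H$ and a word $w=w_1w_2\cdots$, set $p_1=Xu_0$ and $q_1=Yu_0$. For $k\ge1$ compute
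$$u_k=p_k+J(q_k-p_k),\tag{2.1}$$
$$(p_{k+1},q_{k+1})=\begin{cases}(Xu_k,\ q_k)&\text{if }w_k=x,\\ (p_k,\ Yu_k)&\text{if }w_k=y.\end{cases}$$
If $w$ has finite length $N$, the output is $u_{N+1}$.

In the perturbed version, as in [12], we replace (2.1) by
$$u_k=p_k+J_\alpha^{\varphi_k}(q_k-p_k)+e_k,\tag{2.2}$$
where $e_k\in H$ and the $\varphi_k$ are proper, convex and lower semicontinuous.

The errors are governed by
$$M_x=\begin{pmatrix}a&a\\0&1\end{pmatrix},\qquad M_y=\begin{pmatrix}1&0\\b&b\end{pmatrix},\qquad \mathbf v=\begin{pmatrix}a\\b\end{pmatrix}.$$
Inequalities in $\mathbb R^2$ are componentwise. We write $|\xi|=\xi_1+\xi_2$ for $\xi\ge0$, and $\rho(\xi)=\xi_1/\xi_2$ for $\xi>0$.

**DEFINITION 2.1.** For $w=w_1\cdots w_N$, possibly empty, put $M_w=M_{w_1}\cdots M_{w_N}$ and $E(w)=|M_w\mathbf v|$. Finite words are ordered by appending an end mark $*$ to each and comparing lexicographically, with $x<*<y$.

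**LEMMA 2.2.** (i) *The cone $C=\{\xi>0:\xi\ge|\xi|\mathbf v\}$ contains $\mathbf v$ and is invariant under $M_x$ and $M_y$. On $C$ we have $M_x\xi\le\xi$ and $M_y\xi\le\xi$.*

(ii) *If $s<s'$, then $\rho(M_s\mathbf v)<\rho(M_{s'}\mathbf v)$.*

(iii) *Both matrices are symmetric with respect to the form*
$$B(\xi,\eta)=\frac{\xi_1\eta_1}a+\frac{\xi_2\eta_2}b-(\xi_1+\xi_2)(\eta_1+\eta_2).$$
*Moreover $cE(w)=B(\mathbf v,M_w\mathbf v)$, and hence $E(\tilde w)=E(w)$.*

*Proof.* The cone is given by $\frac a{1-a}\le\rho\le\frac{1-b}b$. The matrices act on $\rho$ by the strictly increasing maps
$$\rho\mapsto a(1+\rho),\qquad \rho\mapsto\frac{\rho}{b(1+\rho)}.\tag{2.3}$$
These send $(\frac a{1-a},\frac{1-b}b)$ onto $(\frac a{1-a},\frac ab)$ and $(\frac ab,\frac{1-b}b)$ respectively, and $\rho(\mathbf v)=\frac ab$. This gives the invariance in (i). It also gives (ii), after cancellation of the longest common prefix of $s$ and $s'$. The inequalities in (i) restate the definition of $C$.

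If $\mathbf e_1,\mathbf e_2$ is the standard basis, then
$$M_x\eta=\eta-aB(\mathbf e_1,\eta)\mathbf e_1,\qquad M_y\eta=\eta-bB(\mathbf e_2,\eta)\mathbf e_2,\qquad B(\mathbf v,\eta)=c(\eta_1+\eta_2).$$
This proves (iii). ∎

**THEOREM 2.1.** *Consider a problem in $\mathcal P(a,b)$.*

(i) *For a word $w$ of length $N$, Algorithm 2.1 satisfies*
$$\|u_{N+1}-u^*\|^2\le E(w)\|u_0-u^*\|^2 .$$

(ii) *Suppose that both letters occur infinitely often in $w$, that $e_k\to0$, and that $J_\alpha^{\varphi_k}v\to Jv$ strongly for each $v\in H$. Then the perturbed sequence (2.2) converges strongly to $u^*$.*

*Proof.* (i) Let $\xi^k=(\|p_k-Xu^*\|^2,\|q_k-Yu^*\|^2)$. By Lemma 2.1, $\|u_k-u^*\|^2\le|\xi^k|$. By (1.3), $\xi^1\le\|u_0-u^*\|^2\mathbf v$ and $\xi^{k+1}\le M_{w_k}\xi^k$. The matrices are nonnegative, so the bound holds with the constant $E(\tilde w)=E(w)$.

(ii) We use the usual argument for asynchronous iterations (cf. [3]). We have $p_k=Xu_{i(k)}$ and $q_k=Yu_{j(k)}$, where $i(k),j(k)<k$ tend to infinity. Put $d_k=\|u_k-u^*\|$. Lemma 2.1, applied to $\varphi_k$, gives
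$$d_k\le\sqrt{a+b}\,\max(d_{i(k)},d_{j(k)})+\varepsilon_k,$$
where $\varepsilon_k=\|e_k\|+\|(J_\alpha^{\varphi_k}-J)(Yu^*-Xu^*)\|\to0$. By induction, $d_k\le\max\{d_0,\ \sup_j\varepsilon_j/(1-\sqrt{a+b})\}$. Hence $\limsup d_k$ is finite and at most $\sqrt{a+b}\,\limsup d_k$, so it is zero. ∎

## 3. OPTIMALITY OF THE ALGORITHM

We first find the best word of a given type, and then compare Algorithm 2.1 with arbitrary methods.

**DEFINITION 3.1.** Let $m,n\ge1$. Place an $x$ at each point $i/m$ with $0<i<m$, and a $y$ at each point $j/n$ with $0<j<n$. Reading from left to right, with $y$ first in case of a tie, gives a word $w_{m,n}$ of type $(m-1,n-1)$. Put
$$E_{m,n}=E(w_{m,n}),\qquad z_{m,n}=x\,w_{m,n}\,y.$$

For example, $w_{5,3}=xyxxyx$. The word $z_{m,n}$ is the lower Christoffel word of type $(m,n)$. We do not require $m$ and $n$ to be coprime.

A word is *balanced* if the numbers of $x$'s in any two of its factors of equal length differ by at most one. We recall two facts.

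**LEMMA 3.1.** (i) [14, Proposition 2.1.3] *An unbalanced word has factors $xhx$ and $yhy$ for some palindrome $h$.*

(ii) [9, Theorem 3.11 and Lemma 3.7] *If $w$ has type $(m-1,n-1)$ and $xw$, $yw$, $wx$, $wy$ are all balanced, then $w$ is $w_{m,n}$ or its reversal.*

**LEMMA 3.2.** *Among the words of type $(m-1,n-1)$, the minimizers of $E$ are exactly $w_{m,n}$ and its reversal. The number $E_{m,n}$ is nonincreasing in $m$ and in $n$.*

*Proof.* Let $z$ be a word that begins with $x$ and ends with $y$. By Lemma 2.2(iii), the form $B(\xi,(M_z-M_{\tilde z})\eta)$ is alternating, so it equals $\theta\det(\xi,\eta)$ for some number $\theta$.

To find the sign of $\theta$, take $\xi=(1,-1)$. For $\eta>0$, the number $B(\xi,\eta)=\eta_1/a-\eta_2/b$ has the sign of $\rho(\eta)-\rho(\mathbf v)$. Lemma 2.2(ii) therefore gives
$$B(\xi,M_z\mathbf v)<0<B(\xi,M_{\tilde z}\mathbf v).$$
Since $\det(\xi,\mathbf v)=a+b>0$, we get $\theta<0$. Using Lemma 2.2 again,
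$$c\,\big(E(\tilde s\,z\,s')-E(\tilde s\,\tilde z\,s')\big)=\theta\det(M_s\mathbf v,M_{s'}\mathbf v)>0\qquad\text{whenever }s<s'.\tag{3.1}$$

Let $w$ be a minimizer; then so is $\tilde w$. Suppose that $\ell w$ is unbalanced for some letter $\ell$, and take occurrences of $xhx$ and $yhy$ in it as in Lemma 3.1(i). They cannot overlap. Indeed, both words are palindromes, so an overlap and its reversal would be $xh'$ and $yh'$, in some order, for a prefix $h'$ of $h$. These two words have different types, which is impossible.

Write $w=\tilde s\,z\,s'$, where $z$ runs from the last letter of the earlier occurrence to the first letter of the later one. There are two cases.

- If $xhx$ is the earlier, then $z=x\cdots y$, the word $s'$ begins with $hy$, and $s$ equals $h$ or begins with $hx$. Thus $s<s'$, and (3.1) contradicts the minimality of $w$.
- If $yhy$ is the earlier, then $\tilde z=x\cdots y$, the word $s'$ begins with $hx$, and $s$ equals $h$ or begins with $hy$. Thus $s'<s$, and (3.1) contradicts the minimality of $\tilde w=\tilde s'\,\tilde z\,s$.

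Hence $xw$ and $yw$ are balanced. The same argument applied to $\tilde w$ shows that $wx$ and $wy$ are balanced, and Lemma 3.1(ii) proves the first assertion. The second follows because $E(\ell w)\le E(w)$ by Lemma 2.2(i). ∎

**DEFINITION 3.2.** A *method* is given $u_0,a,b,\alpha$ and the whole function $\varphi$. It repeatedly chooses one of the mappings $g$, $T-A$ and a point of $H$, and receives the value of that mapping at that point. It finally outputs a point $\hat u$. All its decisions are Borel functions of the values already received and of a random seed. The *record* of a run is the word listing the mappings called. The *error* of the method is
$$\sup\ \mathbb E\|\hat u-u^*\|^2,$$
where the supremum is over the problems in $\mathcal P(a,b)$ with $\|u_0-u^*\|\le1$.

For a record $s$ that lacks one of the letters, put $\bar E(s)=1$. Otherwise delete the shortest prefix containing both letters, call the rest $w$, and put $\bar E(s)=E(w)$.

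**LEMMA 3.3.** *Let $H$ be separable and infinite-dimensional. If all records of a method lie in a finite set $\mathcal S$, then its error is at least $\min_{s\in\mathcal S}\bar E(s)$.*

*Proof.* By translation we may take $u_0=0$. Calls to $g$ and $T-A$ are equivalent to calls to $X$ and $Y$. Let $N$ bound the lengths of the words in $\mathcal S$, and let $D>N$ be an integer.

*Step 1: a random problem.* Identify $H$ with $\bigoplus_{l\ge0}H_l$, where $H_0=\mathbb R^D$ and $H_{l+1}=H_l\times H_l$. Write $u^{(l)}$ for the component of $u$ in $H_l$. We call $H_0$ and the two factors of each $H_{l+1}$ the *blocks*. Each block has dimension at least $D$.

Let $(o,o')$ be a uniformly random orthonormal pair in $H_0$, and let $U_l,W_l$ be Haar distributed orthogonal maps of $H_l$, all independent. Define
$$\begin{aligned}(Xu)^{(0)}&=\sqrt c\,o+Do',&\qquad (Xu)^{(l+1)}&=(\sqrt a\,U_lu^{(l)},\ 0),\\ (Yu)^{(0)}&=\sqrt c\,o-Do',&\qquad (Yu)^{(l+1)}&=(0,\ \sqrt b\,W_lu^{(l)}).\end{aligned}$$
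Then (1.3) holds with equality. The large vector $Do'$ serves to hide $o$ until both mappings have been called.

Let $\varphi(u)=\|u^{(0)}\|^2/(2\alpha)$ if $u$ vanishes in the first factor of every $H_{l+1}$, and $\varphi(u)=+\infty$ otherwise. This function is not random. Its proximal mapping $J$ halves the component in $H_0$, annihilates the first factors and fixes the second factors. Therefore
$$(Fu)^{(0)}=\sqrt c\,o,\qquad (Fu)^{(l+1)}=(\sqrt a\,U_lu^{(l)},\ \sqrt b\,W_lu^{(l)}).\tag{3.2}$$
It follows that $\|u^{*(l)}\|^2=c(a+b)^l$, so $\|u^*\|=1$. Also, $u^{*(l)}$ depends only on $o$ and on the $U_j,W_j$ with $j<l$.

*Step 2: the unknown part of the solution.* Fix the seed. Treat the output as one more call, and add dummy calls, so that every run has $N+1$ calls. Let their points be $\zeta_1,\dots,\zeta_{N+1}$ and their letters $s_1,\dots,s_{N+1}$. Then $\hat u=\zeta_{k+1}$ for some $k\le N$ with $s_1\cdots s_k\in\mathcal S$.

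Let $Z^x_{k,l}$ be the span of the $\zeta_i^{(l)}$ with $i\le k$ and $s_i=x$, and define $Z^y_{k,l}$ likewise. Let $L_k$ be the closed span of all block components of the first $k$ values received. Its part in $H_{l+1}$ is $U_lZ^x_{k,l}\times W_lZ^y_{k,l}$. By (3.2),
$$\operatorname{dist}^2(u^*,L_k)=c_k+P_k+Q_k,$$
where $c_k=\operatorname{dist}^2(\sqrt c\,o,\ L_k\cap H_0)$ and
$$P_k=a\sum_l\operatorname{dist}^2(u^{*(l)},Z^x_{k,l}),\qquad Q_k=b\sum_l\operatorname{dist}^2(u^{*(l)},Z^y_{k,l}).$$
We have $(P_0,Q_0)=\mathbf v$. As long as $s_1\cdots s_k$ lacks one of the letters,
$$c_k\ge c-\frac{c^2}{c+D^2}\ge c-D^{-2}.\tag{3.3}$$

Conditionally on the first $k$ values, the following statements hold.

- The elements $(o,o'),U_0,W_0,U_1,W_1,\dots$ are independent.
- Each $U_l$ is known on $Z^x_{k,l}$, and is a uniformly distributed isometry of $(Z^x_{k,l})^\perp$ onto $(U_lZ^x_{k,l})^\perp$. The analogous statement holds for $W_l$.
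- The law of $(o,o')$ is invariant under the orthogonal maps of $H_0$ that fix $L_k\cap H_0$ pointwise.

These follow by induction on $k$. The next call is determined by the earlier values, and its value consists of separate observations of the independent elements. A uniform isometry, conditioned on its value at a given vector, remains uniform on the orthogonal complement of that vector.

In particular, $u^{*(l)}$ is conditionally independent of $U_l$ and $W_l$. So in each block, the component of $u^*$ orthogonal to $L_k$ has a rotation invariant conditional law on the orthogonal complement of $L_k$ in that block. For $k\le N$, this complement has dimension at least $D-N$.

Let $L_k'$ be the closed span of $L_k$ and all block components of $\zeta_1,\dots,\zeta_{k+1}$. It is determined by the first $k$ values, and it adds at most $N+1$ dimensions in each block. Summing over the blocks and using $\|u^*\|=1$, we obtain
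$$\operatorname{dist}^2(u^*,L_k')=c_k+P_k+Q_k-\varepsilon_k,\qquad \varepsilon_k\ge0,\qquad\mathbb E\,\varepsilon_k\le\frac{N+1}{D-N}.\tag{3.4}$$

*Step 3: the recursion.* The space $L_k'$ contains every $Z^x_{k+1,l}$ and $Z^y_{k+1,l}$. Hence
$$\begin{aligned}&P_{k+1}\ge a\operatorname{dist}^2(u^*,L_k'),\quad Q_{k+1}=Q_k&&\text{if }s_{k+1}=x,\\ &Q_{k+1}\ge b\operatorname{dist}^2(u^*,L_k'),\quad P_{k+1}=P_k&&\text{if }s_{k+1}=y.\end{aligned}\tag{3.5}$$
Let $k_0$ be the first index at which both letters have occurred, with $k_0=\infty$ if there is none. Put $\xi^k=\mathbf v$ for $k\le k_0$, and $\xi^{k+1}=M_{s_{k+1}}\xi^k$ for $k\ge k_0$. Put also $\Delta_k=\sum_{j<k}(\varepsilon_j+D^{-2})$. We claim that, for $k\le N$,
$$(P_k,Q_k)\ge\xi^k-\Delta_k\mathbf v,\qquad \operatorname{dist}^2(u^*,L_k')\ge\bar E(s_1\cdots s_k)-\Delta_{k+1}.\tag{3.6}$$

The first inequality holds for $k=0$. The number $\bar E(s_1\cdots s_k)$ equals $1=c+|\xi^k|$ if $k<k_0$, and $|\xi^k|$ if $k\ge k_0$. So the first inequality implies the second, by (3.3) and (3.4). The two together imply the first for $k+1$, by (3.5). This proves (3.6).

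Since $\zeta_{k+1}\in L_k'$, every run satisfies
$$\|\hat u-u^*\|^2\ge\min_{\mathcal S}\bar E-\Delta_{N+1}.$$
Average over the random problem and the seed. By Fubini's theorem, the error of the method is at least
$$\min_{\mathcal S}\bar E-(N+1)\Big(\frac{N+1}{D-N}+\frac1{D^2}\Big).$$
It remains to let $D\to\infty$. ∎

**THEOREM 3.1.** *Let $H$ be separable and infinite-dimensional, let $a,b>0$ with $a+b<1$, and let $m,n\ge1$. Among all methods that evaluate $g$ at most $m$ times and $T-A$ at most $n$ times, the least error on $\mathcal P(a,b)$ is exactly $E_{m,n}$.*

*It is attained by Algorithm 2.1 with the word $w_{m,n}$, which does not depend on $a$ or $b$. Among the words of type $(m-1,n-1)$, only $w_{m,n}$ and its reversal make the algorithm optimal.*

*Proof.* By Lemma 3.2, every admissible record $s$ satisfies $\bar E(s)\ge E_{m,n}$. Lemma 3.3 gives the lower bound.

Algorithm 2.1 with a word $w$ of type $(m-1,n-1)$ has the record $xyw$, so it is admissible. Its error is exactly $E(w)$, by Theorem 2.1(i) and Lemma 3.3. The remaining assertions follow from Lemma 3.2. ∎

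*Remark.* The competing methods may use $\varphi$ without limit, whereas the optimal algorithm computes only $m+n-1$ proximal points. The lower bound already holds for affine $g$ and $A$, with $T=I/\alpha$ known in advance.

## 4. OPTIMAL RATIO OF EVALUATIONS

It remains to choose $m$ and $n$. Let $\lambda(w)$ be the spectral radius of $M_w$, and put $\kappa=1/\min(a,b)$. On the cone $C$ we have $|\xi|\mathbf v\le\xi\le\kappa|\xi|\mathbf v$. Since $\lambda(w)=\lim E(w^k)^{1/k}$, this gives
$$E(w)E(w')\le E(ww')\le\kappa E(w)E(w'),\qquad E(w)\le\lambda(w)\le\kappa E(w).\tag{4.1}$$

**DEFINITION 4.1.** Put $z_{m,0}=x^m$ and $z_{0,n}=y^n$. For integers $m,n\ge0$, set $\Lambda(m,n)=-\log\lambda(z_{m,n})$.

**LEMMA 4.1.** (i) *We have $\log E_{m,n}=-\Lambda(m,n)+O(1)$, uniformly in $m,n\ge1$. Every word $w$ of type $\nu$ satisfies $\lambda(w)\ge e^{-\Lambda(\nu)}$.*

(ii) *There is a concave function $f$ on $(0,\infty)$ with $\Lambda(m,n)=mf(n/m)$ for $m,n\ge1$, and*
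$$0\le f(t)\le\min\{\log(1/a),\ t\log(1/b)\}.$$

(iii) *If a word $w$ of type $\nu$ is a factor of some $z_{m,n}$, then $E(w)\le\kappa e^{-\Lambda(\nu)}$.*

*Proof.* Since $z_{km,kn}=z_{m,n}^k$, the function $\Lambda$ is homogeneous. The first assertion of (i) follows from (4.1). If $w$ has type $(m,n)$ with $m,n\ge1$, then (4.1) and Lemma 3.2 give
$$\lambda(w)^k\ge E(w^k)\ge E_{(k+1)m,(k+1)n}.$$
Taking $k$th roots and letting $k\to\infty$ proves the second assertion. It is trivial when $mn=0$.

By (4.1), $\lambda(z_\nu^kz_{\nu'}^k)\le\kappa^2\lambda(z_\nu)^k\lambda(z_{\nu'})^k$. Applying (i) and letting $k\to\infty$, we get
$$\Lambda(\nu+\nu')\ge\Lambda(\nu)+\Lambda(\nu').$$
Thus $f(n/m)=\Lambda(m,n)/m$ is concave on the positive rationals, and it extends by continuity. The bounds in (ii) hold because $E\le1$ and because the diagonal entries of $M_{z_{m,n}}$ are at least $a^m$ and $b^n$.

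For (iii), let $ww'$ be a cyclic shift of $z_{m,n}$, with $w'$ of type $\nu'$. Then
$$E(w)E(w')\le\lambda(ww')=e^{-\Lambda(\nu+\nu')}\le e^{-\Lambda(\nu)}\lambda(w')\le\kappa e^{-\Lambda(\nu)}E(w').\qquad∎$$

We need some standard facts on Christoffel words [4, Part I]. Let $\nu=(m,n)$ and $\nu'=(m',n')$ be pairs of nonnegative integers with $\det(\nu,\nu')=mn'-m'n=1$. Then $z_{\nu+\nu'}=z_\nu z_{\nu'}$. Every such couple $(\nu,\nu')$ arises from $((1,0),(0,1))$ by repeatedly replacing one member by the sum of the two. Every coprime pair of positive integers is the sum of such a couple.

Write $M_\nu=M_{z_\nu}$ and $\lambda_\nu=\lambda(z_\nu)$. The ratio of the smaller eigenvalue of $M_\nu$ to the larger is $r_\nu=a^mb^n/\lambda_\nu^2$. Write also $\partial f(t)=[f'_+(t),f'_-(t)]$.

**LEMMA 4.2.** (i) *If $t=n/m>0$ is in lowest terms and $\nu=(m,n)$, then*
$$f'_-(t)-f'_+(t)=m\log\Big(1+\frac{c\,r_\nu}{(1-r_\nu)^2}\Big)>0.$$
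*Consequently $f$ is strictly concave, positive and strictly increasing.*

(ii) *The union of the sets $\partial f(t)$ over irrational $t$ has Hausdorff dimension zero. In particular, $f$ is differentiable at every irrational point.*

*Proof.* We begin with three formulas.

First, in the coordinate $\log\rho$, the maps (2.3) have derivatives $\rho/(1+\rho)\le1-b$ and $1/(1+\rho)\le1-a$ on the cone. For $\nu\neq0$, the map induced by $M_\nu$ therefore has a fixed point there. This point is a positive eigendirection, so the derivative at it is $r_\nu$. With $\vartheta=1-1/\kappa$, we obtain
$$0<r_\nu\le\vartheta^{m+n}.\tag{4.2}$$
Hence $\Pi_\nu=\lim_k(M_\nu/\lambda_\nu)^k$ is a nonnegative projector of rank one, and
$$M_\nu=\lambda_\nu\big(r_\nu I+(1-r_\nu)\Pi_\nu\big).$$

Second, with $[M,M']=MM'-M'M$, we have
$$\det[M_\nu,M_{\nu'}]=c\,\det M_\nu\,\det M_{\nu'}\qquad\text{if }\det(\nu,\nu')=1.\tag{4.3}$$
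Indeed,
$$[M_x,M_y]=\begin{pmatrix}ab&ab-a\\ b-ab&-ab\end{pmatrix}$$
has determinant $abc$. The identities $[M,MM']=M[M,M']$ and $[MM',M']=[M,M']M'$ then give (4.3) by induction.

Third, let $m,n\ge1$, $t=n/m$ and $\det(\nu,\nu')=\pm1$. The word $z_{k\nu+\nu'}$ is $z_\nu^kz_{\nu'}$ or $z_{\nu'}z_\nu^k$. So $\lambda_{k\nu+\nu'}/\lambda_\nu^k$ tends to the spectral radius of $\Pi_\nu M_{\nu'}$. This is its trace, as the matrix is nonnegative and of rank one. Computing the limit of $\Lambda(k\nu+\nu')-k\Lambda(\nu)$ in terms of $f$ as well, we find
$$m'f(t)\pm\frac1m f'_\pm(t)=-\log\operatorname{tr}(\Pi_\nu M_{\nu'}).\tag{4.4}$$

(i) Write $\nu=\nu'+\nu''$ with $\det(\nu',\nu'')=1$. Adding (4.4) for $\nu'$ and for $\nu''$ gives
$$f'_-(t)-f'_+(t)=m\log\frac{\operatorname{tr}(\Pi_\nu M_{\nu'})\operatorname{tr}(\Pi_\nu M_{\nu''})}{\lambda_\nu}.$$
Choose a basis in which $M_\nu=\lambda_\nu\operatorname{diag}(1,r_\nu)$, and let $M_{\nu'}=(h_{ij})$ in that basis. Since $M_{\nu''}=M_{\nu'}^{-1}M_\nu$, the fraction above equals
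$$\frac{h_{11}h_{22}}{\det M_{\nu'}}=1+\frac{h_{12}h_{21}}{\det M_{\nu'}}.$$
Identity (4.3) for $(\nu',\nu)$ reads $h_{12}h_{21}(1-r_\nu)^2=c\,r_\nu\det M_{\nu'}$, which proves the formula.

A concave function with a dense set of corners is strictly concave. Being also nonnegative on $(0,\infty)$, the function $f$ is positive and strictly increasing.

(ii) Fix integers $N\ge R\ge2$. The reduced fractions with denominator at most $N$ divide $[1/R,R]$ into at most $RN^2$ intervals. The endpoints $t=n/m<t'=n'/m'$ of each are Farey neighbours, so $\det(\nu,\nu')=1$ and $N<m+m'\le2N$.

Put $\tau=\operatorname{tr}(\Pi_\nu\Pi_{\nu'})$. By (4.1),
$$\tau=\lim_k\frac{\lambda(z_\nu^kz_{\nu'}^k)}{(\lambda_\nu\lambda_{\nu'})^k}\ge\kappa^{-2}.$$
A computation in a basis that diagonalizes $\Pi_\nu$ gives $\det[\Pi_\nu,\Pi_{\nu'}]=\tau(1-\tau)$. So (4.3) and (4.2) yield
$$0<\tau(1-\tau)=\frac{c\,r_\nu r_{\nu'}}{(1-r_\nu)^2(1-r_{\nu'})^2}\le\kappa^4\vartheta^N.$$
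Thus $\tau<1$ and $\log(1/\tau)\le(1-\tau)/\tau\le\kappa^8\vartheta^N$. Applying (4.4) at both endpoints, we obtain
$$\begin{aligned}f'_+(t)-f'_-(t')&=-m\log\big(\tau+r_{\nu'}(1-\tau)\big)-m'\log\big(\tau+r_\nu(1-\tau)\big)\\&\le(m+m')\log(1/\tau)\le2N\kappa^8\vartheta^N.\end{aligned}$$
The supergradients at the irrational points of $[1/R,R]$ are therefore covered, for every $N\ge R$, by $RN^2$ intervals of length at most $2N\kappa^8\vartheta^N$. They form a set of Hausdorff dimension zero, and so does the union of these sets over $R$. ∎

Suppose now that an evaluation of $g$ costs $\omega>0$ and an evaluation of $T-A$ costs $1$. For $\Gamma\ge\omega+1$, let $\mathcal E(\Gamma)$ be the least error of a method that spends at most $\Gamma$ on every run.

For $t>0$, let $w^t$ be the infinite word with an $x$ at each of the times $1,2,\dots$ and a $y$ at each of the times $1/t,2/t,\dots$, with $y$ first in case of a tie.

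**THEOREM 4.1.** *Let $H$ be separable and infinite-dimensional, and let $a,b>0$ with $a+b<1$. For each $\omega>0$, the function $f(t)/(\omega+t)$ attains its maximum $\chi(\omega)$ at a unique point $t(\omega)\in(0,\infty)$, and the following hold.*

(i) *We have*
$$\mathcal E(\Gamma)=\min\{E_{m,n}:\omega m+n\le\Gamma\}=e^{-\chi(\omega)\Gamma+O(1)},$$
*and the minimizing pairs satisfy $n/m\to t(\omega)$ as $\Gamma\to\infty$. Algorithm 2.1 with the single word $w^{t(\omega)}$, stopped when it cannot pay for the next call, has error $O(\mathcal E(\Gamma))$. The implied constants depend only on $a,b,\omega$.*

(ii) *The function $\omega\mapsto t(\omega)$ is a continuous nondecreasing map onto $(0,\infty)$. It takes each rational value $t$ exactly on the nondegenerate interval*
$$\Big[\frac{f(t)}{f'_-(t)}-t,\ \ \frac{f(t)}{f'_+(t)}-t\Big],\tag{4.5}$$
*and each irrational value exactly once. The set $\Omega=\{\omega:t(\omega)\notin\mathbb Q\}$ is uncountable and has Hausdorff dimension zero.*

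(iii) *Let $\omega\in\Omega$, and fix an eventually periodic infinite word. There are $\chi'<\chi(\omega)$ and $c'>0$, independent of $\Gamma$, such that every method of cost at most $\Gamma$ whose records are prefixes of that word has error at least $c'e^{-\chi'\Gamma}$.*

*Proof.* By Lemmas 4.1 and 4.2, the function $f(t)/(\omega+t)$ is positive and continuous, and tends to zero at $0$ and at $\infty$. A point $t$ maximizes it if and only if the line through $(-\omega,0)$ and $(t,f(t))$ supports the graph of $f$, that is,
$$\frac{f(t)}{\omega+t}\in\partial f(t).\tag{4.6}$$
Strict concavity gives uniqueness.

(i) The first equality follows from Lemmas 3.2 and 3.3 and Theorem 2.1, as in the proof of Theorem 3.1. If $\omega m+n\le\Gamma$, then $\Lambda(m,n)\le\chi(\omega)\Gamma$. So $\log\mathcal E(\Gamma)\ge-\chi(\omega)\Gamma-O(1)$ by Lemma 4.1(i).

Conversely, put $t=t(\omega)$, and let $w$ be the longest prefix of $w^t$ that can be paid for after the two initial calls. Its type $(m,n)$ satisfies
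$$n=tm+O(1),\qquad \omega m+n=\Gamma+O(1).$$
It is a prefix of some $w_{m',n'}$: take $m'$ large, with $n'/m'$ equal to $t$ if $t$ is rational and sufficiently close to $t$ otherwise. Since $f$ is Lipschitz near $t$, Lemma 4.1(iii) gives
$$\log E(w)\le-\Lambda(m,n)+\log\kappa=-\chi(\omega)\Gamma+O(1).$$
This proves both estimates. It follows that $f(n/m)/(\omega+n/m)\to\chi(\omega)$ along minimizing pairs, and therefore $n/m\to t(\omega)$.

(ii) By (4.6), the prices with $t(\omega)=t$ form the interval (4.5). This interval lies in $(0,\infty)$, because $f$ is strictly concave and increasing with $f(0+)=0$. By Lemma 4.2, it is nondegenerate exactly when $t$ is rational. So the map is onto and $\Omega$ is uncountable.

Since $1/\chi(\omega)=\min_t(\omega+t)/f(t)$ and $f\le\log(1/a)$, we have
$$\frac1{\chi(\omega')}-\frac1{\chi(\omega)}\ge\frac{\omega'-\omega}{\log(1/a)}\qquad(\omega<\omega').\tag{4.7}$$
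Thus $\chi$ is strictly decreasing. As $\chi(\omega)\in\partial f(t(\omega))$, the map $t(\cdot)$ is nondecreasing. Being onto, it is continuous.

By Lemma 4.2(ii), the set $\chi(\Omega)$ has dimension zero. By (4.7), the inverse of $\chi$ is locally Lipschitz, so $\Omega$ has dimension zero too.

(iii) Let the period be the word $z$, of type $(m,n)$, and put $\chi'=-\log\lambda(z)/(\omega m+n)$. If $mn=0$, then $\chi'=0$. Otherwise Lemma 4.1(i) gives
$$\chi'\le\frac{f(n/m)}{\omega+n/m}<\chi(\omega),$$
because $t(\omega)$ is irrational.

Every record has the form $s=s'z^ks''$, where $s',s''$ belong to a fixed finite set and $k\le\Gamma/(\omega m+n)$. By Lemma 2.2(i) and (4.1),
$$\bar E(s)\ge E(s)\ge\kappa^{-1}E(s')E(s'')\lambda(z)^k\ge c'e^{-\chi'\Gamma}.$$
Lemma 3.3 completes the proof. ∎

Periodic orders can fail even when the two evaluations cost the same.

**COROLLARY 4.1.** *For each $a\in(0,\frac12)$ there are uncountably many $b\in(0,a)$ for which $1\in\Omega$.*

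*Proof.* Entrywise comparison of the matrices $M_y$ shows that replacing $b$ by $b'$ changes $f(t)$ by at most $t\,|\log(b/b')|$. So $f(t)/(1+t)$ depends continuously on $b$, uniformly in $t$, and its unique maximizer $t(1)$ is continuous in $b$.

For $b=a$, exchanging the two letters and using Lemma 4.1(i) gives $\Lambda(m,n)=\Lambda(n,m)$. Hence $t(1)=1$ by uniqueness.

As $b\to0$, we have $\lambda(x^my)\to a^m$. The values of $f(t)/(1+t)$ at $t=\frac12$ and at $t=1$ therefore tend to $\frac23\log(1/a)$ and $\frac12\log(1/a)$ respectively. So $t(1)\ne1$ for small $b$. By the intermediate value theorem, $t(1)$ takes uncountably many irrational values. ∎

*Remark.* By Lemma 2.1 and (3.2), $n$ steps of the original iteration $u_{k+1}=F(u_k)$ have error exactly $(a+b)^n$ in the setting of Theorem 3.1. With the same numbers of evaluations, the optimal error is of order $\lambda_{1,1}^n$, where $\lambda_{1,1}$ is the larger root of
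$$\lambda^2-(a+b+ab)\lambda+ab .$$
This polynomial equals $abc>0$ at $a+b$, which exceeds the mean of its roots. So $\lambda_{1,1}<a+b$ in all cases.

For $a=b=\frac14$, for example, $\lambda_{1,1}=(9+\sqrt{17})/32\approx0.410$, against $0.5$. In this case (4.4) and (4.5) show that plain alternation has the optimal rate precisely when $1/\omega_0\le\omega\le\omega_0$, where $\omega_0\approx2.525$.
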